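# How far can polynomial feature maps accelerate the blessing of dimensionality?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear feature maps can bring data points much closer to orthogonality, an effect which underlies recent guarantees for learning from few examples. We determine how strong this effect can be for polynomial feature maps of a given degree. For independent attributes with a common symmetric log-concave law, we find the best exponential rate of quasi-orthogonality, up to an absolute additive constant, as an explicit function of the moments of one attribute. The standard polynomial kernel stays within a constant of this rate exactly when these moments grow at least as fast as Gaussian moments. On a cube it reaches only half of the rate at large degree, and we construct a kernel which reaches all of it. On a ball we find the rate exactly.

## 1. Introduction

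Artificial Intelligence systems can often learn a new class from a handful of examples, simply by averaging their feature vectors [13]. One explanation comes from high dimensional geometry. Euclidean space contains exponentially large sets of almost orthogonal directions [7], and random points can typically be separated from one another by very simple linear functionals [5]. The probability that these properties fail decays exponentially with the dimension, and the rate of decay decides how many attributes are needed before this *blessing of dimensionality* takes effect.

Sutton, Gorban and Tyukin [14] asked whether a nonlinear feature map can bring it about sooner. They bounded the probability of successful few-shot learning in terms of the separation, localisation and quasi-orthogonality of the mapped data, and expressed quasi-orthogonality through the volumes of pre-images of spherical caps. In their experiments with the kernel $(1+x\cdot y)^m$ these volumes shrink as the degree $m$ grows. They left the analysis of the cap volumes open, and with it the question of how much could be gained from a better feature map.

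Related work has examined particular kernels. Stochastic separation theorems for kernel classifiers were given in [16], and a separability probability for the standard polynomial kernel on a ball was computed in [15]. Limits for general polynomial maps can be drawn from rank inequalities for nearly orthogonal vectors [1] or from covering numbers of polynomial images [17]. Such arguments see only the image of the map, however, and take no account of how the data are distributed on it. To our knowledge, the best feature map of a given degree has not been identified for either the cube or the ball, the two model distributions of [14].

Here we optimise over all polynomial feature maps, all feature spaces and all centres. Call two feature vectors quasi-orthogonal if the cosine of their angle is less than $\delta$, and put $M=\lceil m/\log(1/\delta)\rceil$. Suppose that the $d$ attributes are independent copies of a symmetric log-concave variable $t$ of unit variance. Our main result (Theorem 1) is that, under the best map of degree $m$, a typical point fails to be quasi-orthogonal to a fresh sample with probability $e^{-Rd}$, where

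$$
R=\frac12\log M+\log\max_{1\le j\le M}\frac{\sqrt j}{(\mathbb E\,t^{2j})^{1/2j}}+O(1).
$$

The error is bounded by an absolute constant. The first term is what the standard kernel delivers (Theorem 6), so the second measures the room for improvement. It is bounded for Gaussian or heavier tails, and as large as the first term on a cube. There, an explicit multiscale kernel does with degree $m$ what the standard kernel needs degree of order $m^2$ to do. On a ball the optimal rate is exactly $-\frac12\log(1-\delta^{2/m})$, and no improvement is possible (Theorem 7).

Section 2 formulates the problem. Section 3 contains the main theorem, the construction and a general criterion limiting orthogonality. In Section 4 we verify this criterion by bounding the spatial resolution of polynomials. Particular kernels and distributions are treated in Section 5, and we close in Section 6. Notation is collected in Appendix A.

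## 2. The acceleration problem

Let $P$ be a data distribution on $\mathbb R^d$. A *feature map of degree $m\ge1$* is a polynomial $\phi:\mathbb R^d\to\mathbb H$ of total degree at most $m$, with coefficients in a real Hilbert space $\mathbb H$. Angles in [14] are measured about a centre $c\in\mathbb H$. Since $\phi-c$ is again a feature map of degree $m$, we may place the centre at the origin. Throughout, $0<\delta\le\frac12$.

**Definition 1** (Cap probability). For $y\in\mathbb R^d$, let

$$
q_\phi(y)=P\big(x:\ (\phi(x),\phi(y))\ge\delta\,\|\phi(x)\|\,\|\phi(y)\|\big),
$$

and define $\bar q_\phi(y)\ge q_\phi(y)$ in the same way using $|(\phi(x),\phi(y))|$.

For uniform $P$, this is a normalised form of the cap volume ratio of [14]. The normalisation is the one used in [14, Figure 1], and prevents inner products from being made small by merely shrinking $\phi$. We shall also estimate the projection probability function of [14],

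$$
p(u)=\Pr\big((\phi(x),\phi(y))\le u\big),\qquad x,y\sim P\text{ independent}.
$$

**Problem 1** (Optimal acceleration). Let a distribution $P$ be given in each dimension $d$, and fix $m$ and $\delta$. Feature maps $\phi_d$ *attain the rate* $R$ if

$$
P\big(y:\ q_{\phi_d}(y)\le e^{-Rd}\big)\to1\qquad\text{as }d\to\infty .
$$

Find the supremum $R_m(\delta)$ of the rates attained by feature maps of degree $m$.

If $R$ is attained and $R'<R$, then in a sample of $e^{R'd}$ points any given point is quasi-orthogonal to all of the others with probability tending to one.

Except in Section 5.3, we work under the following assumption. The choice of variance is only a normalisation.

**Assumption 1.** The distribution is $P=\nu^{\otimes d}$, where $\nu$ has unit variance and an even log-concave density $w$.

We use two standard properties of such a law. The first is that $12^{-1/2}\le w(0)\le2^{-1/2}$ [6]. The second is that the tail $S(t)=\nu((|t|,\infty))$ is log-concave on $[0,\infty)$, so that $w/S$ is non-decreasing there. Together they give

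$$
w\le1,\qquad |S'|\le1,\qquad w\ge S/2,\qquad S(t)\le\tfrac12e^{-|t|/2}. \tag{1}
$$

We also use the following consequence of the moment inequalities of Carbery and Wright [2]. For every log-concave probability distribution on $\mathbb R^d$ and every feature map of degree $m$,

$$
\mathbb E\|\phi\|^4\le C^m\big(\mathbb E\|\phi\|^2\big)^2. \tag{2}
$$

Here and below, $C$ denotes an absolute constant whose value may change between occurrences.

## 3. Abstract theory of acceleration by polynomial feature maps

The distribution enters our results through a single sequence.

**Definition 2** (Resolution). For $t\sim\nu$ and positive integers $j$ and $n$, let

$$
a_j=(\mathbb E\,t^{2j})^{1/2j},\qquad \gamma_n=\max_{1\le j\le n}\frac{\sqrt{nj}}{a_j}.
$$

We have $\gamma_1=1$ and, because $a_j$ is non-decreasing,

$$
\sqrt{n'/n}\ \le\ \gamma_{n'}/\gamma_n\ \le\ n'/n\qquad\text{for }n\le n'. \tag{3}
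$$

In particular, $\sqrt n\le\gamma_n\le n$.

### 3.1. Solution to the acceleration problem

The answer to Problem 1 is governed by $\gamma_M=\max_{j\le M}(j/a_j)\sqrt{M/j}$. Its ingredients have the following informal meanings.

- $M=\lceil m/\log(1/\delta)\rceil$: Effective degree. Taking a tensor power of a feature map multiplies $m$ and $\log(1/\delta)$ by the same factor, so their ratio is what matters.
- $j/a_j$: Frequency available in one attribute. To a polynomial of degree $j$, the attribute appears to fill an interval of length about $a_j$, over which its oscillations must be spread.
- $\sqrt{M/j}$: Gain from combining attributes. The degree allows $M/j$ such features to be multiplied, and their frequencies point in orthogonal directions.

**Theorem 1** (Optimal rate of quasi-orthogonality). *Under Assumption 1, for all $m\ge1$ and $0<\delta\le\frac12$,*

$$
\big|R_m(\delta)-\log\gamma_M\big|\le C .
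$$

*Proof.* Theorem 2 below provides maps attaining the rate $\log\gamma_M-C$. By Theorem 5 there is an $\eta>0$, independent of $d$, such that every map of degree $m$ has $q_\phi(y)>\eta^9(C\gamma_M)^{-d}$ with probability at least $\eta$. Hence no rate above $\log(C\gamma_M)$ is attained. ∎

### 3.2. Attaining the rate with a multiscale kernel

We start from Fourier features, as in [11], and make them polynomial by truncating the exponential series, as in [3]. The important choice is the law of the frequency. A frequency vector with one large entry is cheap in degree but ignores most attributes, while one with many equal entries has poor resolution. We therefore use a few large entries together with progressively more numerous small ones. The result imitates Schoenberg's kernel $\exp(-\sum_i|x_i-y_i|^{1/2})$ [12] at long range and a Gaussian kernel at short range.

**Theorem 2** (Multiscale feature maps). *Under Assumption 1, there are feature maps $\phi_d$ of degree $m$ such that*

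$$
P\big(y:\ \bar q_{\phi_d}(y)\le(C/\gamma_M)^d\big)\to1\qquad\text{as }d\to\infty.
$$

*If $P$ is uniform on a cube, then $\phi_d(y)\neq0$ and $\bar q_{\phi_d}(y)\le(C/M)^d$ for every $d$ and every $y$ in the cube.*

*Proof.* We first take $\delta=\frac12$ and prove the result with $m$ in place of $M$. Let $j\le m$ attain the maximum defining $\gamma_m$, and set

$$
n=\lfloor m/j\rfloor,\qquad \lambda=\frac{j}{e\,a_j},\qquad \tau=\frac{\lambda}{100}.
$$

Then $\tau\sqrt n\ge\gamma_m/400$. Fix an integer $s_0\ge0$ with $\exp(-2^{s_0}/14)\le1/m$, and define the random vector

$$
\omega=\tau\sum_{s=0}^{s_0}4^{-s}\sum_{r=1}^{n2^s}U_{s,r}V_{s,r}.
$$

Here the $U_{s,r}$ are uniform on $[-1,1]$, the $V_{s,r}$ are uniform on the standard basis of $\mathbb R^d$, and all are independent. Let $\mathbb H$ be the space of square integrable complex functions of $\omega$, with inner product $\operatorname{Re}\mathbb E_\omega f\bar g$, and put

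$$
\Phi(x)=e^{\mathrm i\,\omega\cdot x},\qquad \phi(x)=\sum_{r=0}^m\frac{(\mathrm i\,\omega\cdot x)^r}{r!}.
$$

The map $\phi$ has degree $m$, and is non-zero almost everywhere since $\phi(0)=1$. The map $\Phi$ has unit norm, and its kernel is

$$
\kappa(x,y)=\prod_{s=0}^{s_0}\Big(\frac1d\sum_{i=1}^d\operatorname{sinc}\big(4^{-s}\tau(x_i-y_i)\big)\Big)^{n2^s}.
$$

*The caps of $\Phi$ are small.* Since $|\operatorname{sinc}u|\le1-\frac17\min\{1,u^2\}$, we have

$$
|\kappa(x,y)|^d\le\prod_{i=1}^de^{-n\psi(\tau(x_i-y_i))},\qquad\text{where}\quad \psi(u)=\frac17\sum_{s=0}^{s_0}2^s\min\{1,16^{-s}u^2\}.
$$

Keep only the term $s=0$ when $|u|\le1$, and otherwise only the largest $s\le s_0$ with $4^s\le|u|$. This gives $\psi(u)\ge\frac1{14}\min\{u^2,|u|^{1/2},2^{s_0}\}$. As $w\le1$, for every $y_i$,

$$
\mathbb E\,e^{-n\psi(\tau(t-y_i))}\le\frac1\tau\int_{\mathbb R}\big(e^{-nu^2/14}+e^{-n|u|^{1/2}/14}\big)\,du+\frac1m\le\frac C{\gamma_m}.
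$$

Markov's inequality for $|\kappa|^d$ now shows that, for every $y$,

$$
P\big(x:|\kappa(x,y)|\ge\tfrac1{10}\big)\le\zeta:=(C/\gamma_m)^d. \tag{4}
$$

This controls caps in every direction. For a unit vector $v\in\mathbb H$, the set $W=\{y:(\Phi(y),v)\ge\frac9{20}\}$ satisfies

$$
\tfrac15P(W)^2\le\Big\|\int_W\Phi\,dP\Big\|^2=\int_W\int_W\kappa\,dP\,dP\le\tfrac1{10}P(W)^2+\zeta P(W).
$$

Applying this to $v$ and $-v$, we obtain

$$
P\big(y:|(\Phi(y),v)|\ge\tfrac9{20}\big)\le20\zeta. \tag{5}
$$

*The truncation is accurate at typical points.* Taylor's theorem gives

$$
\|\phi(y)-\Phi(y)\|^2\le\frac{\mathbb E_\omega(\omega\cdot y)^{2m+2}}{((m+1)!)^2}. \tag{6}
$$

The numerator is a polynomial, independent of $d$, in the empirical moments $d^{-1}\sum_iy_i^r$. For $y\sim P$ it therefore converges in probability to $\mathbb EX^{2m+2}$, where $X=\tau\sum_{s,r}4^{-s}U_{s,r}t_{s,r}$ and the $t_{s,r}\sim\nu$ are independent.

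The function $u\mapsto\Pr(|t|>u)$ is log-concave, equals $1$ at zero, and is at most $e^{-2j}$ at $u=ea_j$ by Markov's inequality. It is thus at most $e^{-2\lambda u}$ for $u\ge ea_j$, and so $\mathbb Ee^{\lambda|t|}\le e^j+e^{-j}\le e^{2j}$. By independence and Jensen's inequality,

$$
\mathbb Ee^{100|X|}\le\prod_{s=0}^{s_0}\big(\mathbb Ee^{\lambda|t|}\big)^{4^{-s}n2^s}\le e^{4jn}\le e^{4m}.
$$

Hence $\mathbb EX^{2m+2}\le(2m+2)!\,100^{-2m-2}e^{4m}$, and the limit of the right side of (6) is at most $(4e^4/10^4)^{m+1}<40^{-2}$. Call $y$ *good* if $\|\phi(y)-\Phi(y)\|\le\frac1{40}$. We have shown that $y$ is good with probability tending to one.

*The caps of $\phi$ are small.* Write $\hat\phi=\phi/\|\phi\|$. At a good point, $\|\hat\phi(y)-\Phi(y)\|\le\frac1{20}$, so $|(\hat\phi(x),\hat\phi(y))|\ge\frac12$ implies $|(\hat\phi(x),\Phi(y))|\ge\frac9{20}$. Apply (5) with $v=\hat\phi(x)$, whether or not $x$ is good, and integrate over $x$ to find

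$$
\mathbb E\big[\bar q_\phi(y)\,\mathbf 1\{y\text{ good}\}\big]\le20\zeta .
$$

By Markov's inequality, $\bar q_\phi(y)\le2^d\zeta$ with probability tending to one, as required.

On the cube $[-\sqrt3,\sqrt3]^d$ we have $|\omega\cdot y|\le2\sqrt3\,n\tau\le m/(25e)$, so (6) shows that every point is good in every dimension. Then $|(\hat\phi(x),\hat\phi(y))|\ge\frac12$ implies $|\kappa(x,y)|\ge\frac25$, and (4) applies directly. In this case $\gamma_m\ge m/\sqrt3$.

*General $\delta$.* Let $l=\lceil\log_2(1/\delta)\rceil\le3\log(1/\delta)$ and $m'=\lfloor m/l\rfloor$, so that $M\le3(m'+1)$. If $m'=0$, then $\gamma_M\le M\le3$ and a non-zero constant map suffices. Otherwise $M\le 6m'$, and $\gamma_M\le6\gamma_{m'}$ by (3). Take the map $\phi$ of degree $m'$ constructed above. Its tensor power $\phi^{\otimes l}$ has degree at most $m$ and raises all cosines to the power $l$. Since $\delta\ge2^{-l}$, the result follows. ∎

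### 3.3. Limits on orthogonality in terms of resampling

To limit the rate, we look for sets within which a data point can be resampled without destroying the correlation of its features. Caps cannot then be much smaller than these sets. A similar use of stability under noise appears in lower bounds for locality-sensitive hashing [10]. The next result holds for any distribution and any feature map.

**Theorem 3** (Resampling). *Let $y\sim P$, let $B$ be a random set with $P(B)>0$ which may depend on $y$, and, given $y$ and $B$, draw $x$ from $P$ conditioned on $B$. Suppose that $x$ has marginal distribution $P$, that $\mathbb E\|\phi\|^2=1$, and that*

$$
\mathbb E(\phi(x),\phi(y))\ge\delta'>\delta .
$$

*If $0<\eta\le(\delta'-\delta)^2/(3\,\mathbb E\|\phi\|^4)$ and $\beta>0$ satisfies $\Pr(P(B)<\beta)\le\eta$, then*

$$
P\big(y:\ q_\phi(y)>\eta\beta\big)\ge\eta\qquad\text{and}\qquad 1-p(\delta)\ge\eta^2\beta .
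$$

*Proof.* Let $G$ be the event that $(\phi(x),\phi(y))\ge\delta\|\phi(x)\|\|\phi(y)\|$. Splitting the expectation according to $G$ and using the Cauchy–Schwarz inequality,

$$
\delta'\le\delta+\big(\mathbb E\|\phi\|^4\,\Pr(G)\big)^{1/2},
$$

so $\Pr(G)\ge3\eta$. On the other hand, $\Pr(G\mid y,B)\le q_\phi(y)/P(B)$, which is at most $\eta$ unless $q_\phi(y)>\eta\beta$ or $P(B)<\beta$. Thus $3\eta\le\Pr(q_\phi(y)>\eta\beta)+2\eta$, proving the first claim.

The same argument applies to the event $(\phi(x),\phi(y))>\delta$. It shows that $P(x:(\phi(x),\phi(y))>\delta)$ exceeds $\eta\beta$ for a set of $y$ of probability at least $\eta$. Integrating over $y$ proves the second claim. ∎

## 4. Geometric origin of the optimal rate

We now show that polynomials of degree $j$ cannot resolve distances much shorter than $1/\gamma_j$ in the bulk of the distribution. The statement is a weighted Markov–Bernstein inequality. Such inequalities are classical for regular exponential weights [4, 8, 9], and we borrow from that theory the method of bounding a polynomial off the real axis by a logarithmic integral. We need a version which is uniform over Assumption 1 and diagonal in the orthogonal expansion. In return, we can afford to discount the tails heavily.

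Let $\pi_0,\pi_1,\dots$ be the orthonormal polynomials of $\nu$, and write $\|f\|_\nu$ for the norm of $L^2(\nu)$.

**Theorem 4** (Resolution of polynomials). *Under Assumption 1, every real polynomial $f=\sum_j\hat f_j\pi_j$ satisfies*

$$
\int_{\mathbb R}f'(t)^2S(t)^9\,dt\le C\sum_{j\ge1}\gamma_j^2\,\hat f_j^{\,2}.
$$

*Proof.* Suppose first that $\|f\|_\nu=1$ and that $f$ has degree at most $j$, where $j\ge1$.

*The logarithmic integral.* We claim that

$$
\int_{\mathbb R}\frac{\log^+|f(t)|}{1+t^2}\,dt\le C\gamma_j. \tag{7}
$$

The function $Q=-\log w$ is even, convex and non-negative, with $Q(0)<\frac54$. For $i\ge1$ let $b_i=\sup\{t:Q(t)\le2i\}$. Then $0<b_i\le e^{2i}$, and convexity gives $Q(t)\ge3it/(4b_i)$ for $t>b_i$. Therefore

$$
a_i^{2i}\le b_i^{2i}+2\,(2i)!\Big(\frac{4b_i}{3i}\Big)^{2i+1}\le(Cb_i)^{2i},
$$

and Definition 2 yields

$$
\frac1{b_i}\le\frac C{a_i}\le\frac{C\gamma_j}{\sqrt{ij}}\qquad\text{for }i\le j. \tag{8}
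$$

For $|t|<b_j$ we have $2\log^+|f|\le f^2w+Q$ and $Q(t)\le2+2\,\#\{i<j:b_i\le|t|\}$. This range therefore contributes at most $C+2\sum_{i<j}b_i^{-1}\le C\gamma_j$ to (7).

Next, $\int_{-b_j}^{b_j}f^2\,dt\le e^{2j}$. Expansion in Legendre polynomials gives $f^2\le(j+1)^2e^{2j}/(2b_j)\le e^{Cj}$ on $[-b_j,b_j]$. By the extremal growth property of Chebyshev polynomials, $|f(t)|\le e^{Cj}(2|t|/b_j)^j$ outside this interval. The range $|t|\ge b_j$ thus contributes at most $Cj/b_j$, which is at most $C\gamma_j$ by (8). This proves (7).

*Derivatives.* For $n\ge1$, let $I_n=\{t:S(t)\ge2^{-n}\}$. By (1), $I_n\subset[-2n,2n]$, we have $w\ge2^{-n-1}$ on $I_n$, and the distance from $I_n$ to the complement of $I_{n+1}$ is at least $2^{-n-1}$. In particular,

$$
1+u^2\le C8^n(t-u)^2\qquad\text{for }t\in I_{n+1},\ u\notin I_{n+2}. \tag{9}
$$

Let $\Pi_h(u)=|h|/(\pi(h^2+u^2))$ be the Poisson kernel. The inequality $\log|f(t+\mathrm ih)|\le(\Pi_h*\log|f|)(t)$ holds for each linear factor of $f$, and hence for $f$. Let $g$ equal $f^2$ on $I_{n+2}$ and $1$ elsewhere. Jensen's inequality gives

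$$
|f(t+\mathrm ih)|^2\le(\Pi_h*g)(t)\,\exp\Big(2\int_{\mathbb R\setminus I_{n+2}}\Pi_h(t-u)\log^+|f(u)|\,du\Big).
$$

Put $r=8^{-n}/\gamma_j$. For $t\in I_{n+1}$ and $0<|h|\le r$, the exponent is at most $C$ by (7) and (9). It follows that

$$
\int_{I_{n+1}}|f(t+\mathrm ih)|^2\,dt\le C\Big(\int_{I_{n+2}}f^2\,dt+|I_{n+1}|\Big)\le C2^n .
$$

Since $r\le2^{-n-1}$, we may apply Cauchy's formula on circles of radius $r$ about the points of $I_n$, followed by Minkowski's inequality, to obtain

$$
\int_{I_n}(f'^2+f''^2)\,dt\le Cr^{-4}2^n=C2^{13n}\gamma_j^4 .
$$

As $S<2^{1-n}$ on $I_n\setminus I_{n-1}$, summing over $n$ gives

$$
\int_{\mathbb R}(f'^2+f''^2)S^{14}\,dt\le C\gamma_j^4. \tag{10}
$$

*Almost orthogonality.* Let $F$ be any polynomial. We integrate by parts, apply the Cauchy–Schwarz inequality in $L^2(\nu)$, and use (1) and (10). For every $f$ of degree at most $j$, this gives

$$
\Big|\int f'F'S^9\,dt\Big|=\Big|\int F\,(f''S^9+9f'S^8S')\,dt\Big|\le C\gamma_j^2\,\|f\|_\nu\|F\|_\nu. \tag{11}
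$$

Finally, split an arbitrary polynomial into its constant component and the blocks $f_s=\sum_{2^s\le j<2^{s+1}}\hat f_j\pi_j$, and put $z_s=\gamma_{2^s}\|f_s\|_\nu$. Using (11) with the block of lower degree in the role of $f$, and then (3),

$$
\Big|\int f_s'f_{s'}'S^9\,dt\Big|\le C\,2^{-|s-s'|/2}z_sz_{s'} .
$$

The sum over $s$ and $s'$ is at most $C\sum_sz_s^2\le C\sum_{j\ge1}\gamma_j^2\hat f_j^{\,2}$. ∎

Theorem 4 suggests resampling within boxes of side about $1/\gamma_M$. We choose the side length at random, independently for each attribute. The occasional short sides preserve some correlation even for components of degree far above $M$, and this produces the correct dependence on $\delta$.

**Theorem 5** (Lower bound for all polynomial feature maps). *There is an absolute constant $C$ such that, under Assumption 1 and with $\eta=\delta C^{-m}$, every feature map $\phi\not\equiv0$ of degree $m$ in any dimension $d$ satisfies*

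$$
P\big(y:\ q_\phi(y)>\eta^9(C\gamma_M)^{-d}\big)\ge\eta
\qquad\text{and}\qquad
1-p\big(\delta\,\mathbb E\|\phi\|^2\big)\ge\eta^{10}(C\gamma_M)^{-d}.
$$

The first inequality also holds trivially for $\phi\equiv0$, since then $q_\phi=1$.

*Proof.* *The partitions.* Let $K$ be a positive integer, to be chosen below. For each $n\ge1$, the set $\{2^{-n-1}<S\le2^{-n}\}$ consists of one interval on each side of the origin. For $s\ge0$, define the *partition of level $s$* by cutting each of these intervals into $16^n2^sK$ intervals of equal $\nu$-measure. These partitions are nested. A cell $J$ in the $n$th layer has

$$
\nu(J)=2^{-5n-1-s}/K\qquad\text{and}\qquad |J|\le2^{n+2}\nu(J),
$$

the latter by (1). Hence $\nu(J)|J|\le2^94^{-s}K^{-2}S^9$ on $J$.

Let $E_s$ denote conditional expectation with respect to the partition of level $s$. The squared oscillation of a polynomial $f$ on $J$ is at most $|J|\int_Jf'^2\,dt$, and so

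$$
\|f-E_sf\|_\nu^2\le2^94^{-s}K^{-2}\int f'^2S^9\,dt.
$$

Put $D_0=E_0$ and $D_s=E_s-E_{s-1}$ for $s\geq1$. These are mutually orthogonal projections, and $\sum_sD_sf=f$. By Theorem 4, with the convention $\gamma_0=0$,

$$
\sum_{s\ge0}2^s\|D_sf\|_\nu^2=\|f\|_\nu^2+\sum_{s\ge0}2^s\|f-E_sf\|_\nu^2\le\sum_{j\ge0}\Big(1+\frac{C\gamma_j^2}{K^2}\Big)\hat f_j^{\,2}. \tag{12}
$$

From (3) we have $\gamma_j^2\le\gamma_M^2(u+u^2)$, where $u=j/M$. We may therefore choose $K\le C\gamma_M$ so that the bracket in (12) is at most $1+(u+u^2)/8\le e^{j/2M}$.

*Passing to $d$ dimensions.* An inequality between positive semidefinite quadratic forms is preserved by tensor powers. We apply this to (12) on the univariate polynomials of degree at most $m$. For $\mathbf s=(s_1,\dots,s_d)$, write $D_{\mathbf s}=D_{s_1}\otimes\dots\otimes D_{s_d}$ and $|\mathbf s|=\sum_is_i$. A polynomial $f$ on $\mathbb R^d$ of total degree at most $m$ involves only products $\pi_{j_1}\otimes\dots\otimes\pi_{j_d}$ with $\sum_ij_i\le m$. Consequently,

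$$
\sum_{\mathbf s}2^{|\mathbf s|}\|D_{\mathbf s}f\|_P^2\le e^{m/2M}\|f\|_P^2\le\delta^{-1/2}\|f\|_P^2. \tag{13}
$$

*Resampling.* Draw $y\sim P$ and independent levels $s_i$ with $\Pr(s_i=s)=2^{-s-1}$. Let $B$ be the box whose $i$th side is the cell of level $s_i$ containing $y_i$, and draw $x$ from $P$ conditioned on $B$. Then $x\sim P$. In each coordinate, the transition operator is $\sum_s2^{-s-1}E_s=\sum_s2^{-s}D_s$. The Cauchy–Schwarz inequality and (13) give

$$
\mathbb E\,f(x)f(y)=\sum_{\mathbf s}2^{-|\mathbf s|}\|D_{\mathbf s}f\|_P^2\ge\frac{\|f\|_P^4}{\sum_{\mathbf s}2^{|\mathbf s|}\|D_{\mathbf s}f\|_P^2}\ge\sqrt\delta\,\|f\|_P^2. \tag{14}
$$

Normalise $\phi$ so that $\mathbb E\|\phi\|^2=1$. Summing (14) over its components in an orthonormal basis verifies the hypothesis of Theorem 3 with $\delta'=\sqrt\delta$. By (2) and $\delta\le\frac12$, we may take $\eta=\delta C^{-m}$. Finally,

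$$
\mathbb E\,P(B)^{-1/8}=\Big(\sum_{s\ge0}\sum_{n\ge1}2^{-s-1}\,2^{-n}\big(2^{5n+1+s}K\big)^{1/8}\Big)^d\le(CK)^{d/8}. \tag{15}
$$

Markov's inequality therefore allows $\beta=\eta^8(CK)^{-d}$, and Theorem 3 gives both claims. ∎

## 5. Estimates for families of kernels and distributions

### 5.1. Dot product kernels

The kernels $(b^2+x\cdot y)^m$ studied in [14] are examples of *dot product kernels* $\sum_{j=0}^m\alpha_j^2(x\cdot y)^j$. With a centre $c$, their feature maps are

$$
\phi(x)=\big(\alpha_jx^{\otimes j}\big)_{j=0}^m-c. \tag{16}
$$

We allow the coefficients and the centre to depend arbitrarily on $d$.

**Theorem 6** (Rate of dot product kernels). *Under Assumption 1, no maps of the form (16) attain a rate above $\frac12\log M+C$. The kernel $(x\cdot y)^m$ attains the rate $\frac12\log M-C$.*

*Proof.* Use the resampling from the proof of Theorem 5 with a different value of $K$, and let $\rho=\mathbb E\,x_1y_1$. Applying (12) to $f(t)=t$, and then the Cauchy–Schwarz inequality as in (14), gives $\rho\ge(1+C/K^2)^{-1}$. We may thus choose $K\le C\sqrt M$ so that $\rho^m\ge\sqrt\delta$.

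Let $x'\sim P$ be independent of $y$. For $1\le j\le m$, the $j$th moments of $x\cdot y/d$, $x'\cdot y/d$ and $y\cdot y/d$ tend to $\rho^j$, $0$ and $1$ respectively. Hence

$$
\mathbb E(\phi(x),\phi(y))=\|\mathbb E\phi\|^2+\sum_{j=1}^m\alpha_j^2d^j(\rho^j+o(1)),
\qquad
\mathbb E\|\phi\|^2=\|\mathbb E\phi\|^2+\sum_{j=1}^m\alpha_j^2d^j(1+o(1)).
$$

The ratio of these quantities is at least $\sqrt\delta-o(1)$, uniformly in the coefficients and the centre. Theorem 3, together with (2) and (15), bounds the rate by $\log(CK)$.

For the second claim, take $\phi(x)=x^{\otimes m}$. A cosine of at least $\delta$ in feature space forces the angle $\theta$ between $x$ and $y$ to satisfy $\sin^2\theta\le1-\delta^{2/m}\le4/M$. For fixed $x\ne0$, all such points $y$ with $|y|\le2\sqrt d$ lie in a cylinder of length $4\sqrt d$ and radius $4\sqrt{d/M}$. Since $w\le1$, this cylinder has probability at most $4\sqrt d\,(C/\sqrt M)^{d-1}$. Moreover, $|y|\le2\sqrt d$ with probability tending to one. Integrating over $x$ and applying Markov's inequality, as in Theorem 2, completes the proof. ∎

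Comparing Theorems 1 and 6, the standard kernel stays within a bounded distance of the optimal rate as $m\to\infty$ if and only if

$$
\inf_{j\ge1}\ a_j/\sqrt j>0 .
$$

For example, a density proportional to $\exp(-|t/b|^\alpha)$ with $\alpha\ge1$ has $a_j$ of order $j^{1/\alpha}$. Up to bounded terms, the rates are as follows.

| Law of each attribute | Best dot product kernel | Best feature map |
|---|---|---|
| $1\le\alpha\le2$ (Laplace to Gaussian) | $\frac12\log M$ | $\frac12\log M$ |
| $2<\alpha<\infty$ | $\frac12\log M$ | $(1-\frac1\alpha)\log M$ |
| Uniform | $\frac12\log M$ | $\log M$ |

### 5.2. Uniform data in a cube

On a cube, no limit in $d$ is needed. If $d\ge m\ge\log(1/\delta)$, then $\eta\ge C^{-d}$ in Theorem 5. Combining this with Theorem 2 gives

$$
\Big(\frac{\log(1/\delta)}{Cm}\Big)^d\ \le\ \inf_\phi\ \mathbb E\,q_\phi(y)\ \le\ \Big(\frac{C\log(1/\delta)}{m}\Big)^d,
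$$

where the infimum is over all feature maps of degree $m$.

The upper estimate feeds directly into the few-shot setting of [14]. Let $\hat\phi$ be the map of Theorem 2, normalised to unit length. Suppose that the new class and the legacy data both have densities at most $A$ times the uniform density on the cube, and let $\mu$ be the mean of $\hat\phi$ over $k$ independent examples of the new class. Applying Theorem 2 to each pair of examples, as in [14, Theorem 2], we find

$$
\Pr\Big(\|\mu\|^2>\delta+\frac{1-\delta}k\Big)\le k(k-1)A\,(C/M)^d .
$$

Similarly, the rule which assigns $z$ to the new class when $(\hat\phi(z),\mu)\ge\delta$ relabels a legacy point with probability at most $kA(C/M)^d$, since such a point must lie in the cap of one of the examples.

### 5.3. Uniform data in a ball

The kernel experiments in [14] use the uniform distribution on a ball. Here Theorem 3 is sharp enough to remove the additive constant.

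**Theorem 7** (Exact rate on a ball). *Let $P$ be uniform on the unit ball of $\mathbb R^d$. Then*

$$
R_m(\delta)=-\tfrac12\log\big(1-\delta^{2/m}\big),
$$

*and every smaller rate is attained by the kernel $(x\cdot y)^m$.*

*Proof.* For fixed $0<\rho<1$, a cap $\{x:x\cdot y\ge\rho\}$ on the unit sphere of $\mathbb R^d$ or $\mathbb R^{d+2}$ has normalised measure $(1-\rho^2)^{d/2}e^{o(d)}$. For $\phi(x)=x^{\otimes m}$ and $y\neq0$, the probability $q_\phi(y)$ is at most twice this measure with $\rho=\delta^{1/m}$. This proves that every smaller rate is attained.

For the converse, recall that the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^{d+2}$ are uniform in the unit ball of $\mathbb R^d$. We may therefore regard any feature map of degree $m$ as a map on this sphere, without changing its cap probabilities or the moments in (2).

Fix $\rho\in(\delta^{1/m},1)$ and resample within the cap $B=\{x:x\cdot y\ge\rho\}$. By symmetry, $x$ is uniform. By the Funk–Hecke formula, the transition operator multiplies spherical harmonics of degree $l$ by $\mathbb E\,G_l(x\cdot y)$, where $G_l$ is the Gegenbauer polynomial of the sphere normalised by $G_l(1)=1$. As $d\to\infty$, $G_l(u)\to u^l$ uniformly on $[-1,1]$ and $x\cdot y\to\rho$ in probability, so this multiplier tends to $\rho^l$.

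The components of $\phi$ involve only harmonics of degree at most $m$. Hence, uniformly in $\phi$,

$$
\mathbb E(\phi(x),\phi(y))\ge(\rho^m-o(1))\,\mathbb E\|\phi\|^2 .
$$

Since $\rho^m>\delta$, Theorem 3 applies for large $d$, with $\beta=P(B)$ and with $\eta$ independent of $d$. Thus $R_m(\delta)\le-\frac12\log(1-\rho^2)$, and we let $\rho$ decrease to $\delta^{1/m}$. ∎

## 6. Conclusion

For the distributions considered here, polynomial feature maps accelerate the blessing of dimensionality by a factor which is logarithmic in their degree. The coefficient of the logarithm lies between one half and one, and for independent attributes it is set by their moments. The two model distributions of [14] lie at opposite extremes: the standard kernel is exactly optimal on the ball, while on the cube its rate can asymptotically be doubled, and no more.

We have not optimised the constant in Theorem 1, so that result is informative when the effective degree is large. The exact rate on the cube remains open, as does the case of skewed or dependent attributes. Quasi-orthogonality is also only one of the conditions for learning identified in [14], and it remains to be seen when the multiscale kernel also keeps a new class well separated from the old ones.

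## Appendix A. Notation

- $d$ is the data dimension, $m$ the degree, $M=\lceil m/\log(1/\delta)\rceil$ the effective degree, and $k$ the number of training examples.
- $x\cdot y$ and $|x|$ are the inner product and norm of $\mathbb R^d$, while $(\cdot,\cdot)$ and $\|\cdot\|$ are those of $\mathbb H$.
- $\|\cdot\|_\nu$ and $\|\cdot\|_P$ are the norms of $L^2(\nu)$ and $L^2(P)$.
- $P$ is the data distribution, while $\Pr$ and $\mathbb E$ refer to all of the randomness present.
- $|J|$ is the length of an interval $J$, and $\mathrm i$ is the imaginary unit.
- $\log$ is the natural logarithm, $\log^+u=\max\{0,\log u\}$, and $\operatorname{sinc}u=(\sin u)/u$.
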